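\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Optimal Rates of Stable Distributed Optimization on Unknown Directed Graphs with Global and Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On undirected graphs, a distributed optimization method can converge linearly and remain stable on every network without being tuned to it. We show that this fails on directed graphs and determine the price. Our model contains all methods with predetermined scalar coefficients, with arbitrary time dependence, memory and message size. A method has to reach accuracy $\eps$ on well-conditioned problems over graphs with mixing time $\chi$, and it may amplify cost perturbations by at most a factor $M$ on any balanced directed graph. For $M$ between $\ln^2(1/\eps)$ and a small power of $1/\eps$, the optimal number of communication rounds is $\Theta(\chi\ln^2(1/\eps)/\ln M)$ for smooth costs with a global constraint. It is $\Theta(\chi\ln^3(1/\eps)/\ln^2M)$ when costs and local constraints are accessed through proximal maps. One algorithm, which sends two vectors per round, attains both bounds. For saddle point problems no stability requirement is needed: no such method has a dimension-free linear rate on all directed graphs with seven agents, or with three if no Lipschitz constant is known, although every slower rate is attainable.
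\end{abstract}

\section{Introduction}
We study networks of agents that minimize a sum of private convex costs while communicating over directed links. Some constraints are global and known to everybody, whereas others belong to a single agent. In economic dispatch, the power balance is of the first kind and the generator limits are of the second. The graph on which an algorithm will run is often unknown when its parameters are chosen. One would therefore like a method that is fast if the graph is good and does no harm if it is bad.

Zimmermann, Tatarenko, Willert and Adamy \cite{ZTWA} solve such problems by a projected descent-ascent built on push-sum \cite{NO15}. Their step-sizes need no information about the graph, but they must diminish. Those authors point to gradient tracking as the route to constant step-sizes, and they count a small number of tuning parameters among their design goals. We ask whether the two wishes are compatible.

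For undirected graphs they are. Decentralized ADMM \cite{ADMM} and NIDS \cite{NIDS} converge linearly with parameters that do not depend on the network. For directed graphs, gradient tracking \cite{DIGing,PushPull} and its constrained variants \cite{Akgun,DAGP} allow constant step-sizes, but under conditions that involve the mixing matrices. Tuning can be avoided by an increasing number of consensus steps per iteration \cite{NEAR,HA}. In \cite{NEAR} this costs $O(\ln^2(1/\eps))$ rounds instead of $O(\ln(1/\eps))$.

Known negative results do not decide whether such a loss is necessary. The bounds in \cite{Scaman} are linear in $\ln(1/\eps)$. The impossibility results in \cite{QuLi,SVL} concern recursions with a single state, and those in \cite{Tegling} concern consensus protocols with fixed gains on growing graphs.

This article makes three contributions. First, we prove that every method with predetermined coefficients needs at least a constant times
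\begin{equation}\label{eq:law}
\chi\,\ln\frac1\eps\,\left(\frac{\ln(1/\eps)}{\ln M}\right)^{a}
\end{equation}
rounds if its amplification on directed graphs is bounded by $M$. Here $a=1$ for global constraints and $a=2$ for local constraints handled by proximal maps. In particular, a linear rate forces exponential amplification. Second, we attain \eqref{eq:law} by an explicit algorithm. Third, we show that for saddle point problems a linear rate on all graphs is impossible even with a fixed, small number of agents.

Several tools are borrowed. Predetermined, or oblivious, methods are analyzed through polynomials in \cite{AS16}. Attia and Koren \cite{AK21} prove instability of Nesterov's method by adapting the curvature of a convex function to its trajectory. Symmetrization and the degree bounds for parity and for small-error AND come from \cite{MP,BCWZ}. Our polynomial problem is related to robust polynomials \cite{Sherstov} and to search with a faulty oracle \cite{RS08}.

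Section \ref{sec:not} fixes the notation. Section \ref{sec:model} introduces the model and the algorithm, which is analyzed in Section \ref{sec:upper}. Section \ref{sec:lower} contains the lower bounds and the two main theorems. Section \ref{sec:edp} treats economic dispatch, and Section \ref{sec:end} concludes.

\section{Notation and Graphs}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $[k]=\{1,\dots,k\}$, and $x[t]$ for the value of $x$ at time $t$. A vector without agent index is the stack $x=(x_i)_{i=1}^n\in\R^{nd}$. The maps $\nabla f$, $\prox_{\lambda f}=(I+\lambda\partial f)^{-1}$ and the projection $\Pi_{\mathcal X}$ act agent by agent.

A \emph{network} is a doubly stochastic matrix $P\in\R^{n\times n}$ with positive diagonal and a strongly connected graph. We set $W=P\otimes I$ and $J=\frac1n\1\1^T\otimes I$, so that $\|W\|\le1$ and $\|W-J\|<1$. The network is \emph{$\chi$-mixing} if $\|W-J\|\le1-1/\chi$, and we always take $\chi\ge2$. On such networks all push-sum weights equal one, so our lower bounds also apply to push-sum methods.

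\section{Stable schemes and slow bias correction}\label{sec:model}
\subsection{Problem formulation and class of methods}
We consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\mathcal X}\ \sum_{i=1}^nf_i(x)
\end{equation}
in two classes, indexed by $a\in\{1,2\}$.

\begin{assum}[Class $a=1$, global constraints]
The set $\mathcal X\subseteq\R^d$ is nonempty, closed, convex and known to all agents. Each $f_i$ is convex with a $2$-Lipschitz gradient.
\end{assum}

\begin{assum}[Class $a=2$, local constraints]
We have $\mathcal X=\R^d$, and each $f_i$ is proper, closed and convex. For instance, $f_i$ may be a cost plus the indicator function of the constraints known to agent $i$.
\end{assum}

With exact averaging, one would iterate the projected gradient map or the Douglas--Rachford map \cite{LM79}. We denote it by $\Psi$, where
\begin{align*}
a=1:\quad&\Xi=\Pi_{\mathcal X},\quad H=(I-\nabla f)\circ\Xi,\quad\Psi=JH,\\
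a=2:\quad&\Xi=\prox_f,\quad H=2\Xi-I,\quad\Psi=\tfrac12\big(I+(2J-I)H\big).
\end{align*}
All these maps are nonexpansive, and $\Xi$ sends each fixed point of $\Psi$ to $n$ copies of a solution of \eqref{eq:prob}. The size of an instance is measured by
\[R=\dist(0,\Fix\Psi)+\|H(0)\|.\]
We ask for speed only when exact averaging would be fast.

\begin{assum}[$\kappa$-regularity]\label{as:reg}
The set $\Fix\Psi$ is nonempty, $\kappa\ge3$, and for all $\|\zeta\|\le3R$,
\[\dist(\Psi(\zeta),\Fix\Psi)\le(1-1/\kappa)\dist(\zeta,\Fix\Psi).\]
\end{assum}

\begin{defn}
A \emph{scheme} is a finite list of instructions that produce stacked vectors, starting from $0$. Each instruction does one of the following:
\begin{itemize}
\item it forms a linear combination of earlier vectors with real scalar coefficients;
\item it applies $\prox_{\lambda f}$ with some $\lambda>0$ to an earlier vector, or, if $a=1$, it applies $\nabla f$ or $\Pi_{\mathcal X}$;
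\item it multiplies an earlier vector by $W$.
\end{itemize}
The list does not depend on $n$, $d$, $P$ or the instance. The last vector is the output $x(f)$. The scheme uses $T$ \emph{rounds} if every chain of dependent instructions contains at most $T$ multiplications by $W$.
\end{defn}

\begin{remark}
Memory, local work and the number of vectors per message are unrestricted. The coefficients may depend on the time, the horizon and all design targets. Gradient-push, gradient tracking, NIDS and nested consensus are schemes for any predetermined step-size and momentum schedule. Rules that choose coefficients from the iterates, the agent labels or the entries of $P$ are not.
\end{remark}

\begin{defn}
A scheme is \emph{$(\eps,\kappa,\chi)$-accurate} if, for every $\kappa$-regular instance and every $\chi$-mixing network, $\|x(f)-\1\otimes x^*\|\le\eps R$ for some solution $x^*$. It has \emph{gain} at most $M$ if
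\[\|x(f^b)-x(f)\|\le M\|b\|,\qquad f_i^b(x)=f_i(x)-b_i^Tx,\]
for every network, every instance of the class and every $b$.
\end{defn}

\subsection{Descent with slow bias correction}
Starting from $u_i[0]=v_i[0]=z_i[0]=0$, agent $i$ computes
\begin{subequations}\label{eq:alg}
\begin{align}
s_i[t]&=u_i[t]+v_i[t],\qquad x_i[t]=\Xi_i(z_i[t]),\\
h_i[t]&=H_i(z_i[t]),\qquad g_i[t]=s_i[t]-h_i[t],\\
u_i[t+1]&=\sum_jP_{ij}\big(u_j[t]-\alpha g_j[t]\big),\label{eq:u}\\
v_i[t+1]&=(1-\beta)v_i[t]+\beta\sum_jP_{ij}\big(v_j[t]+\alpha g_j[t]\big).\label{eq:v}
\end{align}
\end{subequations}
For $a=1$ we put $z_i[t]=s_i[t]$. For $a=2$ the variable $z_i$ carries the local multiplier and follows
\[z_i[t+1]=z_i[t]+\gamma\big(s_i[t]-x_i[t]\big).\]
The parameters are
\begin{equation}\label{eq:par}
\theta=\frac1{1000\kappa},\qquad0<\beta\le\theta,\qquad\alpha=\frac\beta\chi,
\end{equation}
and $\gamma=\theta\alpha$ for $a=2$. For $a=1$ we write $\gamma=(1-\beta)\alpha$.

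Update \eqref{eq:u} is a distributed descent step, which is stable but biased. Update \eqref{eq:v} builds up the opposite bias on a time scale that is slower by the factor $\beta$. The pair can be viewed as gradient tracking \cite{DIGing} with a deliberately slowed tracker.

\section{Convergence and gain of the algorithm}\label{sec:upper}
Fix a horizon $t_0$ and $\rho\in[1-\alpha/4,1]$. For a sequence $y$ put
\[|y|=\sum_{t=0}^{t_0}\rho^{-t}\|y[t]\|,\qquad\Delta y[t]=y[t]-y[t-1],\]
where $y[t]=0$ for $t<0$. We first show that $s$ follows the average of $h$. Let $\tilde s=(I-J)s$.

\begin{lemma}\label{lem:filter}
On a $\chi$-mixing network, each of $|\Delta\tilde s|$, $\alpha|\tilde s|$ and $\rho^{-t_0}\|\tilde s[t_0]\|$ is at most $24\beta|\Delta h|$. Moreover, $\alpha|s-Jh|\le5|\Delta h|$.
\end{lemma}
\begin{proof}
Let $U=W-J$ and $V=(1-\beta)I+\beta U$. Then $\|U\|\le1-1/\chi\le1-\alpha$ and $\|V\|\le1-\alpha$. Unrolling \eqref{eq:u} and \eqref{eq:v}, and summing by parts with $I-V=\beta(I-U)$, gives
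\begin{align}
\tilde s[t]&=\alpha\sum_{r\ge0}(\beta V^r-U^r)U\,g[t-1-r]\label{eq:f1}\\
&=\alpha\sum_{r\ge0}(U^r-V^r)(I-U)^{-1}U\,\Delta g[t-r].\label{eq:f2}
\end{align}
For $0\le q<\rho$, convolution with $(q^r)_{r\ge0}$, with or without a unit delay, increases $|\cdot|$ by a factor of at most $1/(\rho-q)$. Hence \eqref{eq:f1} yields $|\Delta\tilde s|\le4\beta|\Delta g|$. The kernel in \eqref{eq:f2} has norm at most $2\beta(1-\alpha)^r$. Therefore $\alpha|\tilde s|$ and $\rho^{-t_0}\|\tilde s[t_0]\|$ are also at most $4\beta|\Delta g|$.

The averages satisfy $J\Delta s[t]=-(1-\beta)\alpha Jg[t-1]$, and so
\[Jg[t]=\big(1-(1-\beta)\alpha\big)Jg[t-1]-J\Delta h[t].\]
Since $\beta\le1/8$, this gives $\alpha|Jg|\le\frac85|\Delta h|$ and $|J\Delta s|\le2|\Delta h|$. Thus $|\Delta g|\le3|\Delta h|+4\beta|\Delta g|$, which implies $|\Delta g|\le6|\Delta h|$. The last claim follows from $s-Jh=\tilde s+Jg$.
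\end{proof}

\begin{prop}\label{prop:conv}
Let Assumption \ref{as:reg} hold and let $P$ be $\chi$-mixing. For every $T$ there is a solution $x^*$ with
\[\|x[T]-\1\otimes x^*\|\le2R\exp\Big(-\frac{\alpha T}{2000\kappa^2}\Big).\]
\end{prop}
\begin{proof}
For $a=1$ let $\zeta=Js$ and $\delta=\Psi(s)-\Psi(\zeta)$, so that $\|\delta[t]\|\le\|\tilde s[t]\|$. For $a=2$ let $\zeta=z$ and $\delta=s-Jh$. In both cases $\zeta[0]=0$ and
\begin{equation}\label{eq:km}
\zeta[t+1]=(1-\gamma)\zeta[t]+\gamma\Psi(\zeta[t])+\gamma\delta[t].
\end{equation}
Take $\rho=1-\gamma/(2\kappa)$. Lemma \ref{lem:filter} gives $\gamma|\delta|\le24\theta|\Delta h|$.

Suppose inductively that $\|\zeta[t]\|\le3R$ for $t\le t_0$, and put $D[t]=\dist(\zeta[t],\Fix\Psi)$. As $\Fix\Psi$ is convex, \eqref{eq:km} implies
\begin{align*}
D[t+1]&\le(1-\gamma/\kappa)D[t]+\gamma\|\delta[t]\|,\\
\|\Delta\zeta[t+1]\|&\le\gamma\big(2D[t]+\|\delta[t]\|\big).
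\end{align*}
It follows that $\gamma|D|\le2\kappa(R+\gamma|\delta|)$ and $|\Delta\zeta|\le5\kappa(R+\gamma|\delta|)$. Since $H$ is nonexpansive,
\begin{align*}
|\Delta h|&\le\|H(0)\|+|\Delta\zeta|+|\Delta\tilde s|\\
&\le6\kappa R+(120\kappa+24)\theta|\Delta h|.
\end{align*}
Hence $|\Delta h|\le7\kappa R$ and $\gamma|\delta|\le R/5$. For the fixed point $\zeta^*$ nearest to $0$, \eqref{eq:km} gives $\|\zeta[t_0+1]-\zeta^*\|\le\|\zeta^*\|+\gamma|\delta|$. So $\|\zeta[t_0+1]\|\le3R$, which closes the induction.

With $t_0=T$ we obtain $D[T]\le\rho^T(R+\gamma|\delta|/\rho)$ and $\|\tilde s[T]\|\le\rho^TR/5$. The output error is at most $D[T]+\|\tilde s[T]\|\le2R\rho^T$, and $\gamma\ge\theta\alpha$.
\end{proof}

The next bound needs no mixing at all.

\begin{prop}\label{prop:gain}
After $T$ rounds, the algorithm has gain at most $1+5\alpha T\exp(7\alpha\beta^{1/a}T)$.
\end{prop}
\begin{proof}
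Apply one step to two different states on the same instance. In this proof, all letters denote differences between the two runs, and $+$ marks the next step. We have $\|u^+\|\le\|u-\alpha g\|$ and $\|v^+\|\le\|v\|+\alpha\beta\|g\|$. With $\Lambda_1=\|u\|^2+\|v\|^2/\beta$ and $u=s-v$, this gives
\begin{equation}\label{eq:energy}
\Lambda_1^+\le\Lambda_1-2\alpha\langle s,g\rangle+4\alpha\|v\|\|g\|+2\alpha^2\|g\|^2.
\end{equation}

For $a=1$ we have $\|s-g\|=\|h\|\le\|s\|$, that is, $2\langle s,g\rangle\ge\|g\|^2$. Therefore
\[\Lambda_1^+\le\Lambda_1+8\alpha\|v\|^2\le(1+8\alpha\beta)\Lambda_1.\]

For $a=2$ we have $z^+=(1-\frac\gamma2)z+\frac\gamma2(2s-h)$ and
\[\|2s-h\|^2=\|h\|^2+4\langle s,g\rangle\le\|z\|^2+4\langle s,g\rangle.\]
Thus $\|z^+\|^2\le\|z\|^2+2\gamma\langle s,g\rangle$. In $\Lambda_2=\Lambda_1+\frac\alpha\gamma\|z\|^2$ this inner product cancels the one in \eqref{eq:energy}. Using $\|v\|^2\le\beta\Lambda_2$, $\|g\|^2\le3\Lambda_2$ and $\alpha\le\sqrt\beta$, we get $\Lambda_2^+\le(1+13\alpha\sqrt\beta)\Lambda_2$.

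In both cases one step is Lipschitz in the norm $\sqrt{\Lambda_a}$ with constant $\exp(7\alpha\beta^{1/a})$. At a given state, replacing $f$ by $f^b$ moves $x$ by at most $\|b\|$ and $h$ by at most $2\|b\|$. It therefore moves the next state by at most $3\alpha\|b\|$ in this norm. We sum these perturbations over $T$ steps and note that the two outputs differ by at most $\sqrt{2\Lambda_a}+\|b\|$.
\end{proof}

\section{Lower bounds for all schemes}\label{sec:lower}
\subsection{Reduction to a polynomial}
A \emph{linear instance} consists of a vector $b$ and a block diagonal matrix $X=\mathrm{diag}(X_i)$ with $\|X\|<1$.\footnote{We allow complex entries and identify $\mathbb C^d$ with $\R^{2d}$. Schemes have real scalar coefficients and respect this identification.} We take $\mathcal X=\R^d$ and replace the gradient by the field $A(X)x-b$, where
\[A(X)=\begin{cases}I-X,&a=1,\\(I-X)(I+X)^{-1},&a=2.\end{cases}\]
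Proximal maps become resolvents of this strongly monotone field. For Hermitian $X$ this is a quadratic instance of class $a$.

The solution is the stacked vector $x^*=Jx^*$ that satisfies $J(A(X)x^*-b)=0$. Direct substitution shows that
\begin{equation}\label{eq:sol}
x^*=\begin{cases}(I-JX)^{-1}Jb,&a=1,\\(I+X)\big(I-(2J-I)X\big)^{-1}Jb,&a=2.\end{cases}
\end{equation}

By induction over the instructions, every vector of a scheme has the form $Q(X)b$, with $Q$ holomorphic on $\|X\|<1$. The part of $Q$ of degree $r$ is a real linear combination of words
\begin{equation}\label{eq:word}
W^{t_r}XW^{t_{r-1}}\cdots XW^{t_0},\qquad t_0+\dots+t_r\le T,
\end{equation}
whose coefficients depend only on the scheme. Although non-Hermitian instances are not minimization problems, they are controlled by the gain on convex costs.

\begin{lemma}\label{lem:transfer}
If a scheme has gain at most $M$ on class $a$, then its output satisfies $\|Q(X)b\|\le M\|b\|$ for every linear instance and every network.
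\end{lemma}
\begin{proof}
We may assume that $X$ is real. Let $\xi_{il}$ be the point at which agent $i$ evaluates its field in the $l$th oracle call. This is the argument of a gradient call or the result of a proximal call.

\emph{Step 1.} We find a symmetric instance $(Y,b')$ whose evaluation points satisfy $\eta_{il}\ne\eta_{il'}$ whenever $\xi_{il}\ne\xi_{il'}$.

Fix such a pair and write $\xi_l-\xi_{l'}=\mathcal D(X)b$. Some homogeneous part $\mathcal D_r(X)b$ has a nonzero $i$th block. Let $L$ be the lower shift on $\R^{r+1}$, with basis $\mathbf e_0,\dots,\mathbf e_r$, and put
\[Y_j=\tau(L\otimes X_j+L^T\otimes X_j^T),\qquad b'_j=\mathbf e_0\otimes b_j.\]
The $\mathbf e_r$-component of $\mathcal D(Y)b'$ is $\tau^r\mathcal D_r(X)b+O(\tau^{r+1})$. So a small $\tau\ne0$ separates the pair. Take the direct sum over all pairs, and add a copy of $\R^d$ on which $Y$ and $b'$ vanish. We regard $b_i$, $\xi_{il}$ and $X_i$ as living on this copy.

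\emph{Step 2.} Each evaluation point $\eta$ of agent $i$ now determines one vector $\xi=\xi_{il}$. Put $y=\xi$ if $a=1$ and $y=(I+X_i)^{-1}\xi$ if $a=2$. A suitable multiple $Z$ of a reflection satisfies $Zy=X_iy$ and $\|Z\|\le\|X_i\|$. It is symmetric, and $A(Z)\xi=A(X_i)\xi$.

Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Define $f_i$ by adding to the quadratic cost of $(Y_i,b_i')$, for each distinct $\eta$, the term
\[\tfrac12\,\vartheta\big(\delta\ln\|x-\eta\|\big)\,(x-\eta)^T\big(A(Z)-A(Y_i)\big)(x-\eta).\]
For small $\delta>0$ the supports are disjoint. On each of them the Hessian is a convex combination of $A(Y_i)$ and $A(Z)$ up to an error $O(\delta)$. These two matrices are positive definite, and less than $2I$ if $a=1$. Hence $f$ belongs to class $a$.

\emph{Step 3.} The gradients at the points $\eta$ have not changed, so the run on $f$ is the run on $(Y,b')$. For small $\sigma>0$,
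\[\nabla f_i^{\sigma b}(\eta+\sigma\xi)=\nabla f_i(\eta)+\sigma\big(A(X_i)\xi-b_i\big).\]
This identity describes the gradient calls and also verifies the optimality conditions of the proximal calls. By induction, the run on $f^{\sigma b}$ is the run on $f$ plus $\sigma$ times the run on $(X,b)$. The outputs differ by $\sigma Q(X)b$.
\end{proof}

We now extract a scalar object. Fix $k\ge1$ and take the part of the output of degree $k+1$. Replace each word \eqref{eq:word} by $w_1^{t_1}\cdots w_k^{t_k}$. This defines a real polynomial $p(w_1,\dots,w_k)$ of total degree at most $T$. For $S\subseteq[k]$, let $p_S(w)$ be its value when $w_j=w$ for $j\in S$ and $w_j=1$ otherwise.

Let $\phi_0,\dots,\phi_{k+1}$ be eigenvectors of $P$ with entries of modulus one and eigenvalues $w_j$, where $\phi_0=\phi_{k+1}=\1$. On $\mathbb C^{k+2}$ define
\[N_i=\sum_{j=1}^{k+1}\frac{\phi_{j,i}}{\phi_{j-1,i}}\,\mathbf e_j\mathbf e_{j-1}^T,\qquad\psi_j=\frac{\phi_j\otimes\mathbf e_j}{\sqrt n}.\]
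Then $\|N\|=1$, $N\psi_{j-1}=\psi_j$ and $W\psi_j=w_j\psi_j$. We always take $b=\psi_0$.

\begin{lemma}\label{lem:chain}
Let $S=\{j:w_j\ne1\}$, and define
\[p^*(j)=\begin{cases}1\text{ if }j=0,\text{ and }0\text{ otherwise},&a=1,\\2(-1)^j,&a=2.\end{cases}\]
For $X=\tau N$, the $\psi_{k+1}$-components of the output and of the solution are $\tau^{k+1}p(w_1,\dots,w_k)$ and $\tau^{k+1}p^*(|S|)$. For $X=\tau(N+N^*)$ the same holds up to $O(\tau^{k+2})$.
\end{lemma}
\begin{proof}
The matrices $W$ and $J$ preserve the index $j$, while $N$ raises it by one and $N^*$ lowers it by one. A word of degree at most $k+1$ can therefore connect $\psi_0$ to $\psi_{k+1}$ only by applying $N$ exactly $k+1$ times. This proves the claim for the output.

By \eqref{eq:sol}, the part of $x^*$ of degree $k+1$ is $(JX)^{k+1}Jb$ for $a=1$, and $2JX((2J-I)X)^kJb$ for $a=2$. Finally, $J\psi_j=0$ for $j\in S$ and $J\psi_j=\psi_j$ otherwise.
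\end{proof}

Thus an accurate scheme has to recognize which of $k$ eigenvalues belong to disagreement modes. It has to compute an AND of these $k$ answers if $a=1$, and their parity if $a=2$.

\subsection{The optimal number of rounds}
We use the following case of the two-constants theorem \cite{Ransford}.

\begin{lemma}\label{lem:two}
There is an absolute constant $c_1\in(0,1]$ with the following property. If $F$ is holomorphic on the unit disc, $|F|\le B$ there, and $|F|\le\delta B$ on $[-\frac12,\frac12]$ with $0<\delta\le1$, then
\[|F(\tau)|\le B\,\delta^{\,c_1(1-|\tau|)}.\]
\end{lemma}
\begin{proof}
We have $|F|\le B\delta^\omega$, where $\omega$ is the harmonic measure of the segment, extended by $1$ on the segment. It has a positive minimum on $|\tau|\le3/4$. On the remaining annulus it dominates a multiple of $\ln(1/|\tau|)\ge1-|\tau|$.
\end{proof}

The next lemma is the core of the argument.

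\begin{lemma}\label{lem:poisson}
Let $p$ have total degree at most $T$, with $|p|\le M$ on the unit polydisc. Let $0\le w<1$ and $0<\xi\le1/4$. Then
\begin{align}
\Big|\sum_S(-\xi)^{|S|}p_S(w)\Big|&\le Me^{4\xi(1-w)T-\xi k},\label{eq:and}\\
2^{-k}\Big|\sum_S(-1)^{|S|}p_S(w)\Big|&\le Me^{4\xi^2(1-w)T-\xi k}.\label{eq:xor}
\end{align}
\end{lemma}
\begin{proof}
Let $\varrho=1+4\nu_0(1-w)$ with $0<\nu_0\le1/4$. The maximum principle, applied to $\zeta^{-T}p(\zeta w_1,\dots,\zeta w_k)$ on $|\zeta|\ge1$, shows that $|p|\le M\varrho^T$ on the polydisc of radius $\varrho$.

Let $\mathcal P_1$ and $\mathcal P_w$ be the Poisson measures on the circle of radius $\varrho$ that represent evaluation at $1$ and at $w$. Integrating $p$ against the $k$-fold product of $\mathcal P_1-\eta\mathcal P_w$ gives
\begin{equation}\label{eq:tv}
\Big|\sum_S(-\eta)^{|S|}p_S(w)\Big|\le M\varrho^T\|\mathcal P_1-\eta\mathcal P_w\|_1^k,
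\end{equation}
where $\|\cdot\|_1$ is the total variation norm.

Parametrize the circle by the tangent of half the angle. Then $\mathcal P_1$ and $\mathcal P_w$ become centered Cauchy distributions with scales $\frac{\varrho-1}{\varrho+1}$ and $\frac{\varrho-w}{\varrho+w}$. The ratio $\nu<1$ of these scales satisfies
\[\nu\ge\frac{\varrho-1}{2(\varrho-w)}=\frac{2\nu_0}{1+4\nu_0}\ge\nu_0.\]

Comparing the densities gives $\mathcal P_1\ge\nu\mathcal P_w$. For $\nu_0=\eta=\xi$, the measure in \eqref{eq:tv} is therefore positive with mass $1-\xi$. This proves \eqref{eq:and}.

The densities cross at plus and minus the geometric mean of the scales. Their minimum thus has mass $\frac4\pi\arctan\sqrt\nu\ge\sqrt\nu$. For $\nu_0=\xi^2$ and $\eta=1$, the norm in \eqref{eq:tv} is at most $2(1-\xi)$. This proves \eqref{eq:xor}.
\end{proof}

\begin{thm}\label{thm:main}
There are absolute constants $c_0\in(0,1]$ and $c>0$ such that the following holds for $a\in\{1,2\}$, $\kappa\ge3$ and $\chi\ge2$. Write $E=\ln(1/\eps)$ and $m=\ln M$.

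a) If $3\le M\le\eps^{-c_0}$, every $(\eps,\kappa,\chi)$-accurate scheme for class $a$ with gain at most $M$ uses
\[T\ge c\,\chi E\,(E/m)^a\]
rounds.

b) There are constants $C_\kappa$ and $\eps_\kappa>0$, depending only on $\kappa$, with the following property. If $\eps\le\eps_\kappa$ and $E^2\le M\le1/\eps$, then algorithm \eqref{eq:alg} with a suitable $\beta$ is $(\eps,\kappa,\chi)$-accurate and has gain at most $M$ with
\[T\le C_\kappa\,\chi E\,(E/m)^a.\]
\end{thm}
\begin{proof}
Part a): Put
\[k+1=\lfloor c_1E/9\rfloor,\qquad\xi=\frac{3m}k,\qquad\ell=\frac{32m}{c_1^2E}.\]
For small $c_0$ we have $k\ge c_1E/18$, $\xi\le1/4$ and $\ell<1$.

\emph{Stability.} Let $P=\delta I+(1-\delta)\mathcal C$, where $\mathcal C$ is the cyclic shift on $n$ agents. Its Fourier modes have eigenvalues $\delta+(1-\delta)\omega$ with $\omega^n=1$, and each $\phi_j$, $j\in[k]$, can be any of them. Lemmas \ref{lem:transfer} and \ref{lem:chain} give $|\tau^{k+1}p|\le M$ at these points. Letting $\tau\to1$, $\delta\to0$ and $n\to\infty$, we obtain $|p|\le M$ on the torus, and hence on the unit polydisc.

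\emph{Accuracy on good graphs.} Take two agents and
\[P=wI+\tfrac{1-w}2\1\1^T,\qquad w\in\R,\quad|w|\le1-1/\chi.\]
This network is $\chi$-mixing. Choose $\phi_j=(1,-1)^T$ for $j\in S$ and $\phi_j=\1$ otherwise. Let $F(\tau)$ be the $\psi_{k+1}$-component of output minus solution for $X=\tau(N+N^*)/4$.

For $|\tau|<1$ we have $\|X\|\le1/2$. So \eqref{eq:sol} and Lemma \ref{lem:transfer} give $|F|\le M+3\le2M$.

For real $|\tau|\le1/2$ the instance is a convex quadratic with $\|X\|\le1/4$. Here $H(\zeta)=X\zeta+H(0)$ with $\|H(0)\|\le5/4$. Thus $\Psi$ is a $\frac58$-contraction, the instance is $\kappa$-regular, and $R\le3$. Accuracy gives $|F|\le3\eps\le2M\eps$.

By Lemma \ref{lem:two}, $|F|\le2M\eps^{c_1/2}$ on $|\tau|=1/2$. Cauchy's estimate and Lemma \ref{lem:chain} now yield
\begin{equation}\label{eq:good}
|p_S(w)-p^*(|S|)|\le8^{k+1}\,2M\eps^{c_1/2}\le2M\eps^{c_1/4}.
\end{equation}

\emph{Accuracy closer to $w=1$.} The left side of \eqref{eq:good} is at most $2M$ on the whole unit disc. Consider the automorphism $\tau\mapsto w$ of the disc given by
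\[\frac{1-w}{1+w}=\frac3{2\chi-1}\cdot\frac{1-\tau}{1+\tau}.\]
It maps $[-\frac12,\frac12]$ into the interval on which \eqref{eq:good} holds. It maps $1-\ell$ to a point $w\in[0,1)$ with $1-w\le4\ell/\chi$. At this point, Lemma \ref{lem:two} gives, for every $S$,
\[|p_S(w)-p^*(|S|)|\le2Me^{-c_1^2E\ell/4}=2M^{-7}.\]

\emph{Conclusion.} For $a=1$, the left side of \eqref{eq:and} is at least $1-2M^{-7}(1+\xi)^k\ge1/2$. For $a=2$, the left side of \eqref{eq:xor} is at least $2-2M^{-7}\ge1/2$. Since $e^{\xi k}=M^3$, both cases give
\[e^{4\xi^a(1-w)T}\ge M^2/2\ge M.\]
Therefore
\[T\ge\frac{m\chi}{16\,\xi^a\ell}=\frac{c_1^2}{512}\,\chi E\Big(\frac k{3m}\Big)^a.\]

Part b): Let $K=5000\kappa^2$, and choose
\[\beta=\Big(\frac m{28KE}\Big)^a\le\theta,\qquad T=\Big\lceil\frac{4000\kappa^2E}\alpha\Big\rceil.\]
Then $\alpha T\le KE$, which gives the bound on $T$. By Proposition \ref{prop:conv}, the error is at most $2\eps^2R\le\eps R$. By Proposition \ref{prop:gain}, the gain is at most $1+5KE\,M^{1/4}$. As $E\le M^{1/2}$, this is at most $M$ for small $\eps$.
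\end{proof}

In particular, fix $\kappa$ and $\chi$ and allow the gain to grow like a fixed power $T^r$ with $r\ge2$. The smallest error after $T$ rounds is then $\exp(-\Theta((T\ln T)^{1/2}))$ for $a=1$ and $\exp(-\Theta((T\ln^2T)^{1/3}))$ for $a=2$. A linear rate requires gain $e^{\Omega(T)}$.

\begin{remark}
The difficult instances for $a=2$ are smooth costs with large curvature, as produced by stiff penalties. The exponent $a=2$ is a statement about schemes that access $f_i$ through its proximal map. We do not claim it for methods with separate access to the constraint functions.
\end{remark}

\begin{remark}\label{rem:undirected}
The direction of the links causes the loss. For symmetric $P$, let $B=((I-W)/8)^{1/2}$ and consider the primal-dual iteration \cite{CP11}
\[\lambda^+=\lambda+Bx,\qquad x^+=\prox_f\big(x-B(2\lambda^+-\lambda)\big).\]
Storing $B\lambda$ makes it a scheme with one round per step. It is the proximal point method for
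\[(x,\lambda)\mapsto(\partial f(x)+B\lambda,\,-Bx)\]
in the metric $\left(\begin{smallmatrix}I&B\\B&I\end{smallmatrix}\right)$, where $\|B\|\le1/2$. So its gain on undirected networks is $O(T)$. For strongly monotone Lipschitz fields, this operator has a Lipschitz inverse on $\R^{nd}\times\mathrm{ran}\,B$, with a constant independent of $d$. The iteration then converges linearly \cite{Rock76}.
\end{remark}

\subsection{Descent-ascent on a fixed number of agents}
Linear instances are saddle point problems in disguise. Split a real matrix $A(X_i)=A_s+A_k$ into its symmetric and skew parts, and let
\[\mathcal L_i(x,\mu)=\tfrac12x^TA_sx+x^TA_k\mu-\tfrac12\mu^TA_s\mu-b_i^T(x-\mu).\]
This function is strongly convex-concave. In the coordinates $x\pm\mu$, its descent-ascent field $(\nabla_x\mathcal L_i,-\nabla_\mu\mathcal L_i)$ has the matrix $A(X_i)\oplus A(X_i^T)$. On the subspace $x=\mu$ it reproduces the linear instance. The following result thus applies to schemes that are run on descent-ascent fields.

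A \emph{method} is a sequence of schemes, the $T$th of which uses $T$ rounds. It \emph{converges linearly on $P$} if for every $q<1$ there are $C$ and $\rho<1$ such that
\[\|x[T]-x^*\|\le C\rho^T\|b\|\]
for all $T$, all $d$ and all linear instances with $\|X\|\le q$. The constants may depend arbitrarily on $P$ and $q$. For $a=1$ all fields are $2$-Lipschitz, while for $a=2$ no Lipschitz constant is known beforehand.

We need one classical estimate.

\begin{lemma}\label{lem:cheb}
A real polynomial $G$ of degree at most $D\le k/2$ satisfies
\[|G(0)|\le(D+1)\,e^{D(D+1)/k}\max_{j\in[k]}|G(j)|.\]
\end{lemma}
\begin{proof}
The discrete Chebyshev polynomials $t_r$ are orthogonal on $\{0,\dots,k-1\}$, with squared norms $\frac k{2r+1}\prod_{i=1}^r(k^2-i^2)$. Their defining difference formula gives $|t_r(-1)|=\prod_{i=1}^r(k+i)$, see \cite[Sec.~2.8]{Szego}. Expanding $G(\cdot+1)$ and applying the Cauchy--Schwarz inequality yields
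\[G(0)^2\le\max_{j\in[k]}G(j)^2\,\sum_{r=0}^D(2r+1)\prod_{i=1}^r\frac{k+i}{k-i}.\]
It remains to use $\frac{k+i}{k-i}\le e^{4i/k}$ for $i\le k/2$.
\end{proof}

\begin{thm}\label{thm:saddle}
a) Let $(a,n)=(1,7)$ or $(a,n)=(2,3)$. No method converges linearly on all circulant networks with $n$ agents and positive weights.

b) For $a\in\{1,2\}$ and every positive sequence $r_T=o(T)$, there is a method whose error is at most $C(P,q)e^{-r_T}\|b\|$ on every network and every linear instance with $\|X\|\le q<1$.
\end{thm}
\begin{proof}
Part a): Suppose that such a method exists. Let $\Omega$ be the interior of the convex hull of the $n$th roots of unity. Every $w\in\Omega$ is an eigenvalue of a positive circulant network, with a Fourier mode as eigenvector. Apply Lemma \ref{lem:chain} with $X=qN$ to the $T$th scheme. For $F_{T,k,S}=p_S-p^*(|S|)$ it gives
\begin{equation}\label{eq:point}
q^{k+1}|F_{T,k,S}(w)|\le C(w,q)\,\rho(w,q)^T
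\end{equation}
for all $T$, $k$ and $S$.

\emph{Step 1: uniform bounds.} By \eqref{eq:point} with $q=1/2$, the relatively closed sets
\[\{w\in\Omega:|F_{T,k,S}(w)|\le l\,2^ke^{-T/l}\text{ for all }T,k,S\}\]
with $l\in\mathbb N$ cover $\Omega$. By Baire's theorem, one of them contains a closed disc $\mathcal K$. Fix this $l$, put $k=\lfloor T/(2l)\rfloor$, and define the subharmonic functions
\[U_T=\tfrac1T\ln\max_S|F_{T,k,S}|.\]
For large $T$ we have $U_T\le-1/(4l)$ on $\mathcal K$. Since the degrees are at most $T$, also $U_T\le B$ on $|w|\le3$ for some constant $B>0$. Letting $q\to1$ in \eqref{eq:point} gives $\limsup_TU_T\le0$ at each point of $\Omega$.

Hartogs' lemma \cite[Thm.~1.6.13]{Hormander} states that such a pointwise bound, for subharmonic functions that are locally uniformly bounded above, holds uniformly on compact sets. Apply it on a slightly smaller polygon, and use the two-constants theorem on that polygon minus $\mathcal K$. We conclude that on each compact subset of $\Omega$, $U_T$ is below a negative constant for all large $T$.

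\emph{Step 2: behavior near $w=1$.} The half-angle of $\Omega$ at $1$ is $\pi/2-\pi/n$. Choose
\[(\varphi,\sigma_2)=\begin{cases}(0.35\pi,\ 3/4),&n=7,\\(\pi/7,\ 1/2),&n=3,\end{cases}\qquad\sigma_1=\frac\pi{2\varphi}.\]
Then $\varphi<\pi/2-\pi/n$ and $\sigma_2(\pi-\varphi)<\pi/2$. For small $r_0$ and all $w_0\in[1-r_0,1)$, the closed sectors
\[\{w_0-re^{i\vartheta}:r\le r_0,\ |\vartheta|\le\varphi\}\]
lie in $\Omega$, and their arcs lie in one compact subset of $\Omega$. Fix a small $\ell>0$ and let $T$ be large.

On the sector with $w_0=1-\ell/2$, the maximum principle bounds $U_T$ by a fixed negative multiple of $r^{\sigma_1}\cos(\sigma_1\vartheta)$. Hence
\begin{equation}\label{eq:small}
U_T(1-\ell)\le-c_2\ell^{\sigma_1}.
\end{equation}
For $w_0=1-\ell$, we have $U_T\le0$ on the sector. On the complementary sector $w_0+re^{i\vartheta}$, $r\le r_0$, $|\vartheta|\le\pi-\varphi$, the maximum principle gives
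\[U_T\le B\Big(\frac r{r_0}\Big)^{\sigma_2}\frac{\cos(\sigma_2\vartheta)}{\cos(\sigma_2(\pi-\varphi))}.\]
Hence
\begin{equation}\label{eq:grow}
U_T(w)\le C_2\ell^{\sigma_2}\qquad\text{for }|w-1|\le3\ell.
\end{equation}
The positive constants $c_2$ and $C_2$ do not depend on $\ell$.

\emph{Step 3: a polynomial of low degree.} Expand $p$ in the variables $w_j-1$, and average $p_S(w)$ over all sets with $|S|=j$. The result is
\[\sum_r(w-1)^rG_r(j),\]
where $G_r$ is a real polynomial of degree at most $r$. Indeed, a monomial of degree $r$ involves $r'\le r$ variables, and these all lie in $S$ with probability $\binom j{r'}/\binom k{r'}$.

By \eqref{eq:grow} and Cauchy's estimate,
\[|G_r(j)|\le3(3\ell)^{-r}e^{C_2T\ell^{\sigma_2}},\qquad j=0,\dots,k.\]
Put $D=\lceil(C_2+1)T\ell^{\sigma_2}\rceil$ and $G=\sum_{r\le D}(-\ell)^rG_r$. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:approx}
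|G(j)-p^*(j)|\le e^{-c_2T\ell^{\sigma_1}}+2e^{-T\ell^{\sigma_2}}
\end{equation}
for $j=0,\dots,k$. For small $\ell$ and large $T$ we have $D\le k/2$.

If $a=2$, then \eqref{eq:approx} forces $G$ to change sign $k$ times, which is impossible. If $a=1$, then $G(0)\to1$ and $\sigma_1=10/7>\sigma_2$. We insert \eqref{eq:approx} into Lemma \ref{lem:cheb}, take logarithms, divide by $T$ and let $T\to\infty$. For all small $\ell$ this yields
\[c_2\,\ell^{10/7}\le2l(C_2+1)^2\,\ell^{3/2},\]
which is false as $\ell\to0$.

Part b): The proofs in Section \ref{sec:upper} use only the nonexpansiveness of $\Xi$ and $H$ and their Lipschitz dependence on $b$. So they apply to linear instances. There $\Psi$ is a $\frac{1+q}2$-contraction and $R=O(\|b\|/(1-q))$.

For the horizon $T$, run \eqref{eq:alg} with $\beta=\theta$ and $\kappa=\chi=\kappa_T$. Let $\kappa_T\to\infty$ so slowly that $T/(2\cdot10^6\kappa_T^4)\ge r_T$ for large $T$. For fixed $P$ and $q$, the hypotheses of Proposition \ref{prop:conv} hold for all large $T$. Proposition \ref{prop:gain} bounds the finitely many remaining outputs.
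\end{proof}

Every network with two agents is symmetric. By Remark \ref{rem:undirected}, the number three is therefore optimal. We do not know whether seven is.

\section{Example: economic dispatch}\label{sec:edp}
We check analytically that the dispatch problem of \cite{ZTWA} is covered by the algorithm. Let $x\in\R^n$ collect the generator outputs. Define $f_i$ as the convex quadratic cost of generator $i$ plus the indicator function of the polyhedron given by the power balance, nonnegativity and the limits of generator $i$. This is an instance of class $2$, and a change in a linear cost coefficient is a perturbation $f\to f^b$.

If the demand can be met, polyhedral duality shows that $\Fix\Psi$ is nonempty. The map $\Psi$ is piecewise affine and firmly nonexpansive. By Robinson's theorem \cite{Robinson}, the inverse of the piecewise affine map $I-\Psi$ is upper Lipschitz at $0$. With compactness, this gives
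\[\dist(\zeta,\Fix\Psi)\le C\|\zeta-\Psi(\zeta)\|\qquad\text{for }\|\zeta\|\le3R.\]
Firm nonexpansiveness then implies Assumption \ref{as:reg} for some $\kappa$.

Choose $\beta=T^{-2/3}$ with $T$ so large that \eqref{eq:par} holds. On every $\chi$-mixing network, the error is at most
\[2R\exp\big(-T^{1/3}/(2000\kappa^2\chi)\big).\]
If the actual network is slower than assumed, by any amount, the gain is still $O(T^{1/3})$. The lower bounds concern the whole class, so they leave room for faster methods that exploit the structure of dispatch.

\section{Conclusion}\label{sec:end}
For methods with predetermined coefficients, a linear rate and stability on unknown directed graphs exclude each other. For fixed conditioning and the stated range of gains, we determined the optimal number of rounds up to a constant factor. The logarithm of the accuracy is squared for global constraints and cubed for local constraints handled by proximal maps. For descent-ascent, three or seven agents already rule out a linear rate on all graphs. It remains open whether the upper bounds extend to unbalanced and time-varying graphs, and whether methods that adapt their coefficients can achieve a linear rate with polynomial gain.

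\begin{thebibliography}{99}
\bibitem{ZTWA} J. Zimmermann, T. Tatarenko, V. Willert, and J. Adamy, ``Projected push-sum gradient descent-ascent for convex optimization with application to economic dispatch problems,'' arXiv preprint, 2020.
\bibitem{NO15} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, 2015.
\bibitem{ADMM} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, 2014.
\bibitem{NIDS} Z. Li, W. Shi, and M. Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{DIGing} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.
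\bibitem{PushPull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, 2021.
\bibitem{Akgun} O. E. Akg\"un, A. K. Day{\i}, S. Gil, and A. Nedi\'c, ``Projected push-pull for distributed constrained optimization over time-varying directed graphs,'' arXiv:2310.06223.
\bibitem{DAGP} F. Shahriari-Mehr, D. Bosch, and A. Panahi, ``Decentralized constrained optimization: Double averaging and gradient projection,'' arXiv:2106.11408.
\bibitem{NEAR} A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, ``Balancing communication and computation in distributed optimization,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{HA} E. Yazdandoost Hamedani and N. S. Aybat, ``Multi-agent constrained optimization of a strongly convex function over time-varying directed networks,'' arXiv:1706.07907.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
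\bibitem{QuLi} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' arXiv:1605.07112.
\bibitem{SVL} A. Sundararajan, B. Van Scoy, and L. Lessard, ``A canonical form for first-order distributed optimization algorithms,'' arXiv:1809.08709.
\bibitem{Tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708.
\bibitem{AS16} Y. Arjevani and O. Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' \emph{ICML}, 2016.
\bibitem{AK21} A. Attia and T. Koren, ``Algorithmic instabilities of accelerated gradient descent,'' \emph{NeurIPS}, 2021.
\bibitem{MP} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, ``Bounds for small-error and zero-error quantum algorithms,'' \emph{FOCS}, 1999.
\bibitem{Sherstov} A. A. Sherstov, ``Making polynomials robust to noise,'' \emph{Theory Comput.}, 2013.
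\bibitem{RS08} O. Regev and L. Schiff, ``Impossibility of a quantum speed-up with a faulty oracle,'' \emph{ICALP}, 2008.
\bibitem{LM79} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{CP11} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, 2011.
\bibitem{Rock76} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, 1976.
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. AMS, 1975.
\bibitem{Hormander} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{Robinson} S. M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Program. Study}, 1981.
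\end{thebibliography}

\end{document}
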